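# Ellipsoidal Rigidity of Exact Norm-Based Reformulations of Probabilistic Envelope Constraints

Claude

*Autonomous unpublished manuscript*

Under ellipsoidal noise, a linear probabilistic envelope constraint is exactly a comprehensive robust constraint whose penalty depends on a Euclidean norm. We prove a converse. Suppose that, for some noise distribution, one envelope constraint is equivalent, for all decisions and right-hand sides, to one comprehensive robust constraint built on the dilates of a convex body. If the envelope decays faster than every power, and the penalty is finite, convex and eventually strictly convex, then the body is an ellipsoid. The same conclusion holds for ordinary chance constraints at all sufficiently high confidence levels, provided the noise is unbounded and has all moments. No finite number of moments suffices: for tails of finite positive index $\kappa$, the bodies that occur are exactly the $L_\kappa$-zonoids. For symmetric bodies and light tails we also prove a dimension-free stability bound, of optimal order, on the defect in the parallelogram law.

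*Subject classifications:* Programming: Stochastic; Probability: Distributions

## 1. Introduction

Robust optimization is often used as a deterministic substitute for a probabilistic requirement. The modeler selects a shape $U$, such as a box, a budget set or an ellipsoid, and enlarges it when more confidence is needed. The resulting guarantees usually run in one direction: robust feasibility implies a bound on the probability of violation (Ben-Tal et al. 2009, Bertsimas and Sim 2004, Bertsimas et al. 2021).

Xu et al. (2012) obtained an equivalence. They introduced the probabilistic envelope constraint

$$\mathbb P\big[(\mathbf a+\boldsymbol\delta^r)^\top\mathbf x\ge b-s\big]\ge\mathfrak P(s),\qquad\forall s\ge0,\tag{1}$$

which limits violations of every size. They showed that for ellipsoidal noise it is the comprehensive robust constraint (cf. Ben-Tal et al. 2006)

$$(\mathbf a+\boldsymbol\delta)^\top\mathbf x\ge b-t(\|\boldsymbol\delta\|_U),\qquad\forall\boldsymbol\delta\in\mathbb R^n,\tag{2}$$

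where $U$ is an ellipsoid and $t$ is a suitable penalty.

Constraint (2) makes sense for any convex body $U$. We ask for which bodies *some* noise distribution makes it equivalent to (1). Our main result needs no hypothesis on the noise, only the following two conditions.

**Condition 1 (Curved Penalty).** The penalty $t$ is convex. It is strictly convex on an interval $(u_0,u_1)$, where $0<u_0<u_1\triangleq\sup\{u\,|\,t(u)<\infty\}$.

**Condition 2 (Fast Decay).** $u_1=\infty$, and $s^k(1-\mathfrak P(s))\to0$ as $s\to\infty$ for every $k$.

Both hold in the principal example of Xu et al., an exponential envelope under Gaussian noise. We show that under these conditions, equivalence of (1) and (2) forces $U$ to be an ellipsoid. If $U=-U$, the noise must also be ellipsoidal outside a compact set.

The difficulty is that an envelope sees only the tails. If $\mathfrak P(0)=0.999$, it leaves most of each marginal distribution unspecified, including its variance. Indeed, there are exact non-ellipsoidal examples with any prescribed finite number of moments. The proof therefore uses moments of unbounded order. They show that high powers of the support function of $U$ satisfy certain polynomial identities up to a very small error. A complex-analytic lemma then shows that these identities hold exactly, at every order.

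Readers familiar with multivariate distribution theory will recognize a relative of the problem of Eaton (1981), who studied random vectors whose marginals all have the same law up to scale. There the *entire* laws agree, so finite variance gives an ellipsoid at once. Without moment assumptions, Koldobsky (2009) proved that the scale function embeds in $L_0$.

In geometric language, our hypothesis says that the outer floating bodies of a measure, in the sense of Dupin, are dilates of one another; see Nagy et al. (2019). Schütt and Werner (1994) proved that a convex body homothetic to a sequence of its floating bodies, with cut-off volume tending to zero, is an ellipsoid. That result concerns uniform distributions. The closest precedents for our use of moments are Koldobsky et al. (2017) and Boman (2021), who characterize ellipsoids through polynomial identities for powers of a support function. Their hypotheses supply exact identities, whereas tail information supplies only approximate ones.

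Finally, our results concern one distribution and one shape. Ambiguity sets lead to other exact reformulations (Calafiore and El Ghaoui 2006, Yang and Xu 2016). Symmetric log-concave noise yields convex chance constraints (Lagoa et al. 2005), but the associated sets may change shape with the confidence level.

### Organization

Section 2 reduces exactness to a property of tails and gives examples. Section 3 contains the main theorems, and Section 4 their quantitative form. Sections 5 and 6 treat power-law tails and restricted decisions. The longer proofs are in the appendices.

### Notation

Throughout, $n\ge2$ and $U\subset\mathbb R^n$ is compact and convex, with the origin in its interior. Its gauge is $\|\boldsymbol\delta\|_U\triangleq\min\{u\ge0\,|\,\boldsymbol\delta\in uU\}$, and its support function is $h(\mathbf y)\triangleq\max_{\boldsymbol\delta\in U}\mathbf y^\top\boldsymbol\delta$. Ellipsoids need not be centered at the origin. The superscript $r$ marks the random noise, and $z_+\triangleq\max(z,0)$. A function $T$ is *rapidly decreasing* if $u^kT(u)\to0$ as $u\to\infty$ for every $k$.

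## 2. Formulation and motivating examples

An *envelope* is a non-decreasing, right-continuous function $\mathfrak P:\mathbb R^+\to[0,1)$ that tends to one. A *penalty* is a non-decreasing function $t:\mathbb R^+\to[0,\infty]$ with $t(0)=0$.

We call the reformulation *exact on a cone* $\mathcal D\subseteq\mathbb R^n\setminus\{0\}$ if (1) and (2) are equivalent for all $\mathbf a$, $b$ and all $\mathbf x\in\mathcal D$. We call it *exact* if this holds with $\mathcal D=\mathbb R^n\setminus\{0\}$.

Put $\mathbf y=-\mathbf x$ and $v=\mathbf a^\top\mathbf x-b$. With $t^*(\lambda)\triangleq\sup_{u\ge0}[\lambda u-t(u)]$, exactness reads

$$\Big(\mathbb P[\mathbf y^\top\boldsymbol\delta^r>v+s]\le1-\mathfrak P(s),\ \ \forall s\ge0\Big)\iff v\ge t^*(h(\mathbf y)).\tag{3}$$

The relevant property of the noise is the following.

$$\textbf{Common Tail:}\qquad\mathbb P\big[\mathbf y^\top\boldsymbol\delta^r>u\,h(\mathbf y)\big]=T(u),\qquad\forall u>u_0.\tag{4}$$

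Here neither $T$ nor $u_0$ depends on $\mathbf y$.

**PROPOSITION 1.**

*(a) Under Condition 1, exactness on $\mathcal D$ implies (4) for all $\mathbf y\in-\mathcal D$, with $T(u)=1-\mathfrak P(t(u))$ for $u<u_1$ and $T(u)=0$ for $u\ge u_1$.*

*(b) Conversely, suppose the identity in (4) holds for all $\mathbf y\in-\mathcal D$ and $u>u_*\ge0$. Suppose $T$ is continuous and decreases strictly to zero on $(u_*,u_1)$. Fix $u_0\in(u_*,u_1)$ and a penalty that satisfies Condition 1, vanishes on $[0,u_0]$, and tends to infinity at $u_1$. Then the envelope defined by $\mathfrak P(t(u))=1-T(u)$, $u_0\le u<u_1$, gives a reformulation that is exact on $\mathcal D$.*

### 2.1. Example 1: Independent Cauchy returns

If the coordinates of $\boldsymbol\delta^r$ are independent standard Cauchy variables, then $\mathbf y^\top\boldsymbol\delta^r$ has the law of $\|\mathbf y\|_1\delta_1^r$. Thus the box $U=[-1,1]^n$ admits an exact reformulation. Its violation probability decays only like $1/u$.

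### 2.2. Example 2: A single large shock

Fix $\kappa>2$. Choose one coordinate and one sign uniformly at random. Perturb that coordinate by an independent magnitude that exceeds $u\ge1$ with probability $u^{-\kappa}$. Then

$$\mathbb P\big[\mathbf y^\top\boldsymbol\delta^r>u\|\mathbf y\|_\kappa\big]=\frac{u^{-\kappa}}{2n},\qquad u\ge1.$$

Hence the unit ball of $\ell_{\kappa/(\kappa-1)}$ admits an exact reformulation. It is not an ellipsoid, although the noise has every moment of order below $\kappa$.

## 3. Rigidity of exact reformulations

We first state the analytic lemma on which the paper rests. We then characterize the bodies that admit a light common tail, and translate the result back to optimization.

### 3.1. Approximate trace identities

Let $\mathbb T$ be the unit circle in $\mathbb C$. Let $\mathcal A\subset C(\mathbb T)$ be the disc algebra, which consists of the continuous functions whose Fourier coefficients of negative index vanish. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb T)$ onto the closed span of $\zeta^{-1},\zeta^{-2},\dots$. Distances to $\mathcal A$ are taken in the supremum norm.

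**LEMMA 1.** *Let $g_1,\dots,g_d$ be continuous real functions on $\mathbb T$ without zeros, and let*

$$\tau_k(\zeta)\triangleq\zeta^k\sum_{j=1}^dg_j(\zeta)^k,\qquad k\in\mathbb Z.$$

*Suppose that $\max_j\|1/g_j\|_\infty<R<\infty$ and $\limsup_{k\to\infty}\operatorname{dist}(\tau_k,\mathcal A)^{1/k}\le1/R$. Then for every $k\ge1$,*

$$|\Pi\tau_k|\le\pi dk\,R^{-k}+R^{-2k}|\Pi\tau_{-k}|\qquad\text{almost everywhere.}\tag{5}$$

*In particular, if $\operatorname{dist}(\tau_k,\mathcal A)^{1/k}\to0$, then $\tau_k\in\mathcal A$ for every $k\ge1$.*

The hypothesis concerns only large $k$, while we need the conclusion for $k=1,2$. The proof counts zeros by the argument principle and separates positive from negative frequencies. These devices come from Wiener–Hopf factorization and from the theory of boundaries of analytic varieties (Wermer 1958, Harvey and Lawson 1975).

### 3.2. Bodies with a light common tail

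**THEOREM 1 (Common Tail).** *Suppose (4) holds for all $\mathbf y\ne0$, with $T$ everywhere positive and rapidly decreasing.*

*(a) $U$ is an ellipsoid.*

*(b) If $U=-U$, the law of $\boldsymbol\delta^r$, restricted to the complement of $u_0U$, is invariant under every linear map that preserves $U$.*

*Conversely, every ellipsoid with the origin in its interior satisfies (4) for some noise and some $u_0$, with $T(u)$ a positive multiple of $e^{-u}$.*

Part (b) cannot be extended to the inside of $u_0U$, because rearranging the mass there does not affect (4).

### 3.3. Consequences for envelope and chance constraints

**THEOREM 2 (Envelope Constraints).** *The body $U$ admits an exact reformulation satisfying Conditions 1 and 2, for some noise, envelope and penalty, if and only if $U$ is an ellipsoid. Every such reformulation satisfies the hypotheses of Theorem 1.*

*Proof:* Proposition 1(a) gives (4) with $T=1-\mathfrak P\circ t>0$. The convex function $t$ grows at least linearly, so $T$ is rapidly decreasing and Theorem 1 applies. For the converse, combine the last part of Theorem 1 with Proposition 1(b), taking $t(u)=\sqrt{1+(u-u_0)_+^2}-1$ with $u_0$ large. Q.E.D.

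**THEOREM 3 (Chance Constraints).** *Let $\boldsymbol\delta^r$ have unbounded support and finite moments of all orders, and let $0<p_0<1$. Suppose that for each $p\in[p_0,1)$ there is $\varrho(p)\ge0$ such that, for all $\mathbf a,b,\mathbf x$,*

$$\mathbb P\big[(\mathbf a+\boldsymbol\delta^r)^\top\mathbf x\ge b\big]\ge p\iff(\mathbf a+\boldsymbol\delta)^\top\mathbf x\ge b,\quad\forall\boldsymbol\delta\in\varrho(p)U.$$

*Then the hypotheses of Theorem 1 hold, so $U$ is an ellipsoid.*

*Proof:* For $p\ge p_0$ and $\mathbf y\ne0$, we have $\mathbb P[\mathbf y^\top\boldsymbol\delta^r\le uh(\mathbf y)]\ge p$ if and only if $u\ge\varrho(p)$. For $u>\varrho(p_0)$ this determines the probability independently of $\mathbf y$, which gives (4). Unbounded support makes $T$ positive, and Markov's inequality makes it rapidly decreasing. Q.E.D.

Unbounded support is needed here. For the uniform distribution on the vertices of a polytope $U$, every chance constraint of sufficiently high level is the robust constraint over $U$.

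For log-concave noise and envelopes of the type used in the tractability results of Xu et al. (2012), Condition 1 can be dropped.

**COROLLARY 1 (Log-Concave Model).** *Let $\boldsymbol\delta^r$ have a log-concave density with unbounded support. Let $\mathfrak P(s)=1-\gamma e^{-g(s)}$, where $0<\gamma<1$ and $g:\mathbb R^+\to\mathbb R^+$ is continuous, concave, strictly increasing and unbounded. If the reformulation is exact for some penalty, then $U$ is an ellipsoid.*

**COROLLARY 2 (Independent Model).** *Under the hypotheses of Theorem 1, if $U=-U$ and $\boldsymbol\delta^r$ has independent coordinates, then $\boldsymbol\delta^r$ is Gaussian.*

## 4. Stability

We next allow an error in (4), and also allow bounded noise. For $U=-U$, define the parallelogram defect

$$\Delta(U)\triangleq\sup_{(\mathbf y,\mathbf z)\ne0}\frac{\big|h(\mathbf y+\mathbf z)^2+h(\mathbf y-\mathbf z)^2-2h(\mathbf y)^2-2h(\mathbf z)^2\big|}{h(\mathbf y)^2+h(\mathbf z)^2}.$$

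It is at most 2. By the Jordan–von Neumann theorem, it vanishes exactly for ellipsoids.

**THEOREM 4.** *There is an absolute constant $C$ with the following property. Let $U=-U$, and let $T:(0,\infty)\to[0,1]$ be non-increasing, rapidly decreasing and not identically zero. Suppose that for some $K<\infty$ and $L\ge1$,*

$$\Big|\mathbb P\big[\mathbf y^\top\boldsymbol\delta^r>uh(\mathbf y)\big]-T(u)\Big|\le K\,T(Lu),\qquad\forall u>0,\ \mathbf y\ne0.\tag{6}$$

*Then $\Delta(U)\le C/L^2$.*

The bound does not depend on $n$, $T$ or $K$. For example, let protection over $uU$ be assigned the violation probability $p=\gamma e^{-u}$. If the true probability is $p+O(p^L)$, uniformly in the direction, then $\Delta(U)\le C/L^2$.

The theorem also covers penalties that become infinite beyond some radius.

**COROLLARY 3.** *Suppose $U=-U$, Condition 1 holds with $u_1<\infty$, and the reformulation is exact. Then $\Delta(U)\le C(u_0/u_1)^2$.*

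*Proof:* Take $T$ from Proposition 1(a) on $(u_0,\infty)$, and set $T=1$ on $(0,u_0]$. For $1\le L<u_1/u_0$, inequality (6) holds with $K=1/T(Lu_0)$. Let $L\uparrow u_1/u_0$. Q.E.D.

**THEOREM 5.** *For each $\epsilon\in(0,1)$ there are a body $U=-U\subset\mathbb R^2$ and a bounded noise such that $\Delta(U)\ge\epsilon^2/2$ and (4) holds for all $\mathbf y\neq0$ with $u_0=\epsilon$. The function $T$ is continuous and decreases strictly to zero on $(\epsilon,1)$.*

By Proposition 1(b), the quadratic order in Corollary 3, and hence in Theorem 4, is optimal.

*Remark 1.* Accuracy within a constant factor does not force an ellipsoid. Let $U$ be a polytope with $m$ vertices, and multiply a uniformly chosen vertex by an independent standard exponential variable. The probability in (4) then lies between $e^{-u}/m$ and $e^{-u}$.

## 5. Power-law tails

Without Condition 2, the decay rate determines the admissible bodies. Define the *tail index*

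$$\kappa\triangleq\sup\big\{k\ge0\ \big|\ u^k\big(1-\mathfrak P(t(u))\big)\text{ is bounded}\big\}.$$

Call $U$ an *$L_\kappa$-zonoid* if, for some finite measure $\nu$ on the unit sphere,

$$h(\mathbf y)^\kappa=\int(\mathbf y^\top\boldsymbol\theta)_+^\kappa\,d\nu(\boldsymbol\theta),\qquad\forall\mathbf y\in\mathbb R^n.\tag{7}$$

Such bodies are familiar from the theory of stable laws (Molchanov 2009). The next theorem does not assume regular variation.

**THEOREM 6.** *Let $0<\kappa<\infty$. The body $U$ admits an exact reformulation that satisfies Condition 1 with $u_1=\infty$ and has tail index $\kappa$ if and only if $U$ is an $L_\kappa$-zonoid.*

**COROLLARY 4.** *If a polytope admits an exact reformulation satisfying Condition 1 with $u_1=\infty$, then the tail index is at most one.*

*Proof:* If $1<\kappa<\infty$, (7) makes $h$ differentiable away from the origin, which is false for a polytope. Theorem 1 excludes $\kappa=\infty$. Q.E.D.

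Example 1 attains this bound.

## 6. Restricted decisions

The argument behind Theorem 1 is local in the decision variable.

**THEOREM 7.** *Assume Conditions 1 and 2. Let $\mathcal D$ be a non-empty open convex cone that does not contain the origin.*

*(a) If the reformulation is exact on $\mathcal D\cup(-\mathcal D)$, then on that set $h(\mathbf y)=\mathbf c^\top\mathbf y+\sqrt{\mathbf y^\top\Sigma\mathbf y}$, for a vector $\mathbf c$ and a symmetric matrix $\Sigma$.*

*(b) If it is exact on $\mathcal D$, and $\mathbf x^\top\boldsymbol\delta^r$ is essentially bounded above for each $\mathbf x\in\mathcal D$, then $h$ is linear on $-\mathcal D$.*

Part (b) applies, for example, to positive decisions and non-positive noise. It says that one point of $U$ is then the worst case for all these decisions.

*Remark 2.* Exactness on $\mathcal D$ alone does not suffice. Fix $1<q<2$, and take independent, totally skewed stable coordinates with $\mathbb Ee^{\lambda\delta_i^r}=e^{\lambda^q}$ for $\lambda\ge0$. For $\mathbf y\ge0$, the variable $\mathbf y^\top\boldsymbol\delta^r$ has the law of $\|\mathbf y\|_q\delta_1^r$, whose upper tail is positive and rapidly decreasing. Thus a non-ellipsoidal ball is exact on an orthant.

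## 7. Conclusion

For finite, convex and eventually strictly convex penalties, we have determined which uncertainty sets can reproduce a probabilistic envelope constraint exactly, at every positive tail index. They are the $L_\kappa$-zonoids when the index is finite, and the ellipsoids when it is infinite. The geometry in Xu et al. (2012) is therefore necessary for fast-decaying envelopes within this class of penalties. We have not treated tail index zero, piecewise-linear penalties under general noise, or penalties based on the distance to a normal range of a different shape.

## Appendix A: Proof of Proposition 1

(a) Normalize $h(\mathbf y)=1$ and put $X=\mathbf y^\top\boldsymbol\delta^r$. Fix $u\in(u_0,u_1)$ and a subgradient $\lambda$ of $t$ at $u$. Then $\lambda>0$ and $t^*(\lambda)=\lambda u-t(u)$. Applying (3) to $\lambda\mathbf y$ with $v=t^*(\lambda)$ gives

$$\mathbb P\Big[X>u+\frac{s-t(u)}\lambda\Big]\le1-\mathfrak P(s),\qquad\forall s\ge0.\tag{8}$$

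The choice $s=t(u)$ yields $\mathbb P[X>u]\le T(u)$.

For the reverse inequality, take $v=t^*(\lambda)-\eta$ with $\eta>0$. By (3), there are $s_\eta\ge0$ and $z_\eta$ such that

$$s_\eta=t(u)+\lambda(z_\eta-u)+\eta,\qquad\mathbb P[X>z_\eta]>1-\mathfrak P(s_\eta).$$

Let $u'\ne u$ lie in $(u_0,u_1)$, with subgradient $\lambda'$. Comparison with (8) at $u'$ gives $s_\eta>t(u')+\lambda'(z_\eta-u')$. Therefore

$$\eta>\big[t(u')-t(u)-\lambda(u'-u)\big]+(\lambda'-\lambda)(z_\eta-u').$$

The bracket is positive by strict convexity. The last term is non-negative whenever $u'$ lies between $u$ and $z_\eta$. Hence $z_\eta\to u$ and $s_\eta\to t(u)$ as $\eta\downarrow0$.

Since $\mathfrak P$ is upper semicontinuous, we obtain $\mathbb P[X\ge u]\ge T(u)$. Apply this at points decreasing to $u$. Right-continuity of $T$ gives $\mathbb P[X>u]\ge T(u)$.

If $u_1<\infty$, then $t^*(\lambda)\le\lambda u_1$ for all $\lambda>0$, so $\mathbb P[X>u_1+s/\lambda]\le1-\mathfrak P(s)$. Letting $\lambda\to\infty$ and then $s\to\infty$ gives $\mathbb P[X>u_1]=0$.

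(b) The penalty maps $[u_0,u_1)$ bijectively onto $\mathbb R^+$. At $s=t(u)$, the probability inequality in (3) holds if and only if $v+t(u)\ge uh(\mathbf y)$. The corresponding inequalities for $u<u_0$ follow from the one at $u_0$. Together they say that $v\ge t^*(h(\mathbf y))$. Q.E.D.

## Appendix B: Proofs of results in Section 3

### B.1. Proof of Lemma 1

For $k\ge1$ write $\tau_k=a_k+e_k$, where $a_k\in\mathcal A$ and $\limsup\|e_k\|_\infty^{1/k}\le1/R$. For complex $\mu$ with $|\mu|<R$, define

$$F_\mu(\zeta)\triangleq\prod_{j=1}^d\big(1-\mu\zeta g_j(\zeta)\big)\cdot\exp\Big(\sum_{k\ge1}\frac{\mu^ke_k(\zeta)}k\Big).$$

This is a holomorphic function of $\mu$ with values in $C(\mathbb T)$. For small $|\mu|$, expanding the logarithm of the product gives

$$F_\mu=\exp\Big(-\sum_{k\ge1}\frac{\mu^ka_k}k\Big)\in\mathcal A.$$

Each Fourier coefficient of $F_\mu$ of negative index is thus holomorphic in $\mu$ and vanishes near zero. Hence $F_\mu\in\mathcal A$ for all $|\mu|<R$.

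Now let $\max_j\|1/g_j\|_\infty<|\mu|<R$, and put $\ell=\sum_j\log|g_j|$. Each $g_j$ has constant sign. Expanding the product in powers of $1/\mu$ gives

$$F_\mu=\pm\mu^d\zeta^d\exp\Big(\ell+\sum_{k\ge1}\frac{\mu^ke_k-\mu^{-k}\tau_{-k}}k\Big).\tag{9}$$

So $F_\mu$ has no zeros on $\mathbb T$ and has winding number $d$. Its holomorphic extension therefore has exactly $d$ zeros $\zeta_1,\dots,\zeta_d$ in the open unit disc, counted with multiplicity. Dividing them out leaves a function with no zeros in the closed disc, which equals $e^H$ for some $H\in\mathcal A$. On $\mathbb T$ we obtain

$$F_\mu=\zeta^d\exp(H+G_\mu),\qquad G_\mu(\zeta)\triangleq\sum_{j=1}^d\log(1-\zeta_j/\zeta),\tag{10}$$

with principal logarithms. The function $G_\mu$ has only negative frequencies. Also $|\operatorname{Im}G_\mu|\le\pi d/2$, because each $1-\zeta_j/\zeta$ has positive real part.

The exponents in (9) and (10) are continuous on $\mathbb T$, so they differ by a constant. Apply $\Pi$, using $\Pi H=0$ and $\Pi e_k=\Pi\tau_k$:

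$$G_\mu=\Pi\ell+\sum_{k\ge1}\frac{\mu^k\,\Pi\tau_k-\mu^{-k}\,\Pi\tau_{-k}}k.$$

The series converges in $L^2(\mathbb T)$, uniformly on each circle $|\mu|=\rho$ in the annulus. Consequently

$$\frac1{2\pi}\int_0^{2\pi}\big(G_{\rho e^{i\alpha}}-\overline{G_{\rho e^{i\alpha}}}\big)e^{-ik\alpha}\,d\alpha=\frac{\rho^k\,\Pi\tau_k+\rho^{-k}\,\overline{\Pi\tau_{-k}}}k.$$

The left side has modulus at most $\pi d$ almost everywhere. Letting $\rho\uparrow R$ proves (5). The last assertion follows by letting $R\to\infty$. Q.E.D.

### B.2. Proof of Theorem 1

We first work on a segment. Define $\sigma_k(\mathbf y)\triangleq h(\mathbf y)^k+(-h(-\mathbf y))^k$.

**LEMMA 2.** *Let $T$ be positive and rapidly decreasing, and let $I$ be a compact segment that avoids the origin.*

*(a) If (4) holds on $I\cup(-I)$, then for every $k\ge1$, $\sigma_k$ is a polynomial of degree at most $k$ on $I$.*

*(b) If (4) holds on $I$, and there is $B$ such that $\mathbf y^\top\boldsymbol\delta^r\ge-B$ almost surely for each $\mathbf y\in I$, then $h$ is affine on $I$.*

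*Proof:* Let $M_k=\int_{(u_0,\infty)}u^k\,d(-T)(u)<\infty$. Since $M_k\ge u^kT(u)$ for every $u>u_0$, we have $M_k^{1/k}\to\infty$. By (4),

$$\big|\mathbb E(\mathbf y^\top\boldsymbol\delta^r)_+^k-M_kh(\mathbf y)^k\big|\le(u_0h(\mathbf y))^k.$$

In case (a), apply this to both $\mathbf y$ and $-\mathbf y$. For a constant $A$ independent of $k$,

$$\sup_{\mathbf y\in I}\Big|\sigma_k(\mathbf y)-\frac{\mathbb E(\mathbf y^\top\boldsymbol\delta^r)^k}{M_k}\Big|\le\frac{2A^k}{M_k}.\tag{11}$$

The expectation is a polynomial of degree at most $k$ along $I$.

Parametrize $I$ by $\mathbf y(\zeta)=\mathbf y_0+\tfrac12(\zeta+\zeta^{-1})\mathbf y_1$, $\zeta\in\mathbb T$. Then $\zeta^k\,\mathbb E(\mathbf y(\zeta)^\top\boldsymbol\delta^r)^k$ is a polynomial in $\zeta$. Take $g_1(\zeta)=h(\mathbf y(\zeta))$ and $g_2(\zeta)=-h(-\mathbf y(\zeta))$. By (11), $\operatorname{dist}(\tau_k,\mathcal A)^{1/k}\to0$.

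Lemma 1 now gives $\zeta^k\sigma_k(\mathbf y(\zeta))\in\mathcal A$ for all $k\ge1$. The even function $\phi\mapsto\sigma_k(\mathbf y(e^{i\phi}))$ thus has frequencies only in $[-k,k]$. It is therefore a polynomial of degree at most $k$ in $\cos\phi$, which proves (a).

In case (b), the negative part contributes at most $|B|^k$ to the $k$th moment. So (11) holds with $h^k$ in place of $\sigma_k$. Repeat the argument with $d=1$, and take $k=1$. Q.E.D.

*Proof of part (a).* By Lemma 2, $\sigma_k$ is a polynomial of degree at most $k$ on every segment in $\mathbb R^n\setminus\{0\}$. Lagrange interpolation in each coordinate shows that it is a polynomial on every small box. By connectedness it is a single polynomial, and it is homogeneous of degree $k$.

Hence $\sigma_1(\mathbf y)=2\mathbf c^\top\mathbf y$ for some $\mathbf c$, and

$$\Big(\frac{h(\mathbf y)+h(-\mathbf y)}2\Big)^2=\frac{\sigma_2(\mathbf y)}2-(\mathbf c^\top\mathbf y)^2=\mathbf y^\top\Sigma\mathbf y$$

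for a symmetric matrix $\Sigma$. The left side is positive, so $\Sigma$ is positive definite. Thus

$$h(\mathbf y)=\mathbf c^\top\mathbf y+\sqrt{\mathbf y^\top\Sigma\mathbf y},\tag{12}$$

which is the support function of an ellipsoid.

*Proof of part (b).* We use the support theorem of Helgason (1999, Chapter I). It states that a continuous function that decays faster than every power, and integrates to zero over all hyperplanes at distance greater than $A$ from the origin, vanishes outside the ball of radius $A$.

After a linear change of variables, $U$ is the Euclidean unit ball. For an orthogonal matrix $O$, let $\omega$ be the difference between the laws of $\boldsymbol\delta^r$ and $O\boldsymbol\delta^r$. By (4), the projection of $\omega$ onto every unit vector vanishes outside $[-u_0,u_0]$.

Convolve $\omega$ with a smooth mollifier supported in the ball of radius $\eta$. The result decays faster than every power, because $\boldsymbol\delta^r$ has all moments. By the support theorem it vanishes outside the ball of radius $u_0+\eta$. Letting $\eta\downarrow0$ shows that $\omega$ vanishes outside $u_0U$.

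*Proof of the converse.* Let $h$ be as in (12), and write $h_\pm=h(\pm\mathbf y)$. The matrix $S=\Sigma-\mathbf c\mathbf c^\top$ is positive definite, since $\mathbf y^\top S\mathbf y=h_+h_-$.

We modify an asymmetric Laplace law. Let $W$ be standard exponential, let $\mathbf G$ be an independent standard Gaussian vector, and put $\mathbf Z=2W\mathbf c+\sqrt{2W}S^{1/2}\mathbf G$. Then

$$\mathbb Ee^{i\lambda\mathbf y^\top\mathbf Z}=\frac1{(1-i\lambda h_+)(1+i\lambda h_-)}.$$

So $\mathbf y^\top\mathbf Z$ has density $e^{-s/h_+}/(h_++h_-)$ at $s>0$.

Put $\rho=\sqrt{\mathbf z^\top S^{-1}\mathbf z}$, $\chi=\sqrt{\mathbf c^\top S^{-1}\mathbf c}$ and $\beta=\sqrt{1+\chi^2}$. The density of $\mathbf Z$ is $f(\mathbf z)=e^{\mathbf c^\top S^{-1}\mathbf z}\psi(\rho)$, where

$$\psi(\rho)\ \propto\ \int_0^\infty w^{-n/2}e^{-\beta^2w-\rho^2/(4w)}\,dw\ \propto\ \rho^{1-n/2}K_{n/2-1}(\beta\rho).$$

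The standard asymptotics of the modified Bessel function $K_{n/2-1}$ give $\psi'/\psi\to-\beta$. Since $\beta>\chi$,

$$\tilde f\triangleq f+\mathbf c^\top\nabla f\ \ge\ f\cdot\big(\beta^2-\chi|\psi'/\psi|\big)>0$$

outside $u_*U$, for some $u_*>0$. Both $f$ and $\nabla f$ decay exponentially. For $s>0$, the divergence theorem gives

$$\int_{\mathbf y^\top\mathbf z>s}\tilde f(\mathbf z)\,d\mathbf z=\frac{h_+-\mathbf c^\top\mathbf y}{h_++h_-}\,e^{-s/h_+}=\tfrac12e^{-s/h_+}.$$

Restrict $\tilde f$ to the complement of $u_*U$ and normalize it. The resulting density satisfies (4) for $u>u_*$, with $T(u)$ proportional to $e^{-u}$. Q.E.D.

### B.3. Proofs of Corollaries 1 and 2

*Proof of Corollary 1:* Normalize $h(\mathbf y)=1$. By log-concavity, $z\mapsto-\log\mathbb P[\mathbf y^\top\boldsymbol\delta^r>z]$ is convex, and it has a concave, strictly increasing inverse on $(0,\infty)$. Hence the function $Q_{\mathbf y}$ defined by

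$$\mathbb P[\mathbf y^\top\boldsymbol\delta^r>Q_{\mathbf y}(s)]=\gamma e^{-g(s)}$$

is continuous, concave and strictly increasing.

By (3), $\sup_{s\ge0}[\lambda Q_{\mathbf y}(s)-s]=t^*(\lambda)$ for all $\lambda>0$. At each $s>0$, the function $Q_{\mathbf y}$ has a positive supergradient. Therefore

$$Q_{\mathbf y}(s)=\min_{\lambda>0}\frac{t^*(\lambda)+s}\lambda,$$

which does not depend on $\mathbf y$. This common function is unbounded, since otherwise the noise would be bounded. So (4) holds with $T>0$. Log-concave distributions have all moments, and Theorem 1 applies. Q.E.D.

*Proof of Corollary 2:* Every pair of coordinates satisfies (4) for the corresponding projection of $U$, so we may assume $n=2$. Write $h(\mathbf y)^2=\mathbf y^\top\Sigma\mathbf y$. The flow of the vector field

$$\mathbf V(\mathbf z)=(\Sigma_{12}z_1-\Sigma_{11}z_2,\ \ \Sigma_{22}z_1-\Sigma_{12}z_2)$$

preserves $U$. By Theorem 1(b), $\mathbb E[\mathbf V^\top\nabla F(\boldsymbol\delta^r)]=0$ for all smooth $F$ with compact support outside $u_0U$.

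Take $F=\varphi(z_1)\psi(z_2)$. Here $\varphi\ge0$ is supported far to the right with $\mathbb E\varphi(\delta_1^r)>0$, and $\psi$ is an arbitrary test function. By independence, the law $m$ of $\delta_2^r$ satisfies, in the sense of distributions,

$$\big((a_0-a_1z)m\big)'=(b_0-b_1z)m,$$

with real constants and $a_0=\Sigma_{22}\mathbb E[\delta_1^r\varphi(\delta_1^r)]>0$.

Suppose $a_1\ne0$. On each side of $a_0/a_1$, the law $m$ then has a density proportional to $|z-a_0/a_1|^qe^{b_1z/a_1}$, for some real $q$. Both proportionality constants are non-zero, because (4) makes $\delta_2^r$ unbounded in both directions. Some moment is then infinite, a contradiction.

So $a_1=0$, and the only probability solutions are Gaussian. The same argument applies to $\delta_1^r$. Q.E.D.

## Appendix C: Proofs of results in Section 4

*Proof of Theorem 4:* Since $\Delta(U)\le2$, we may assume $L\ge2$. Let $M_k=k\int_0^\infty u^{k-1}T(u)\,du\in(0,\infty)$. Integrating (6) for $\mathbf y$ and $-\mathbf y$ gives

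$$\Big|\frac{\mathbb E(\mathbf y^\top\boldsymbol\delta^r)^{2k}}{2M_{2k}}-h(\mathbf y)^{2k}\Big|\le KL^{-2k}h(\mathbf y)^{2k}.\tag{13}$$

Fix a two-dimensional subspace. By John's theorem it has a basis $\mathbf e,\mathbf f$ such that $1\le h(\mathbf y_\phi)^2\le2$ for all $\mathbf y_\phi=\mathbf e\cos\phi+\mathbf f\sin\phi$. As $h$ is even, $g(e^{2i\phi})\triangleq h(\mathbf y_\phi)^2$ defines a function on $\mathbb T$. Its Lipschitz constant is bounded by an absolute constant.

With $\zeta=e^{2i\phi}$, the function $\zeta^k\,\mathbb E(\mathbf y_\phi^\top\boldsymbol\delta^r)^{2k}$ is a polynomial in $\zeta$. By (13),

$$\operatorname{dist}\big((\zeta g)^k,\mathcal A\big)\le K(2/L^2)^k.$$

Lemma 1, with $d=k=1$ and $R=L^2/2$, gives

$$|\Pi(\zeta g)|\le\frac{2\pi}{L^2}+\frac4{L^4}\Big|\Pi\Big(\frac1{\zeta g}\Big)\Big|\le\frac{C_1}{L^2}.$$

Here $C_1$ is absolute. Indeed, $1/(\zeta g)$ has an absolutely bounded Lipschitz constant, so Parseval's identity and the Cauchy–Schwarz inequality bound the sum of the moduli of its Fourier coefficients.

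The part of $g$ with frequencies $-1,0,1$ is the restriction of a real quadratic form $Q$ to the vectors $\mathbf y_\phi$. The remainder equals $2\operatorname{Re}(\zeta^{-1}\Pi(\zeta g))$. By continuity and homogeneity,

$$|h^2-Q|\le2C_1L^{-2}h^2$$

on the subspace. The form $Q$ satisfies the parallelogram law, and $h(\mathbf y\pm\mathbf z)^2\le2h(\mathbf y)^2+2h(\mathbf z)^2$. Therefore $\Delta(U)\le12C_1/L^2$. Q.E.D.

*Proof of Theorem 5:* We use the following case of the main theorem of Heinävaara (2023). For Hermitian matrices $A_1,A_2$ there is a positive measure $m$ on $\mathbb R^2$ such that, for all $\mathbf y$ and all $s>0$,

$$m\{\mathbf z\,|\,\mathbf y^\top\mathbf z>s\}=\sum_{j:\ \lambda_j>s}\Theta(s/\lambda_j),\qquad\Theta(u)\triangleq\int_u^1\frac{1-w}w\,dw,\tag{14}$$

where the $\lambda_j$ are the eigenvalues of $y_1A_1+y_2A_2$.

Choose

$$y_1A_1+y_2A_2=\begin{pmatrix}0&M(\mathbf y)\\M(\mathbf y)^\top&0\end{pmatrix},\qquad M(\mathbf y)=\begin{pmatrix}y_1&y_2\\0&\epsilon y_1\end{pmatrix}.$$

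The eigenvalues are $\pm h(\mathbf y)$ and $\pm\tilde h(\mathbf y)$, where $h\ge\tilde h$ are the singular values of $M(\mathbf y)$. The function $h$ is a norm, and we let $U$ be the body with this support function. We have

$$h\ge\|\mathbf y\|_2,\qquad h\tilde h=\epsilon y_1^2,\qquad h^2+\tilde h^2=(1+\epsilon^2)y_1^2+y_2^2.$$

In particular, $\tilde h\le\epsilon h$.

Finitely many of the half-planes in (14) cover the complement of $\epsilon U$, so that complement has finite measure. Its measure is also positive. Let the law of $\boldsymbol\delta^r$ be the normalized restriction of $m$ to it.

For $u>\epsilon$, the half-plane $\mathbf y^\top\mathbf z>uh(\mathbf y)$ misses $\epsilon U$, and only the largest eigenvalue can contribute to (14). Thus (4) holds, with $T$ proportional to $\Theta$ on $(\epsilon,1)$ and zero afterwards.

Finally, take the coordinate vectors $\mathbf e_1,\mathbf e_2$, for which $h=1$. We have $\tilde h(\mathbf e_1)=\epsilon$, $\tilde h(\mathbf e_2)=0$ and $\tilde h(\mathbf e_1\pm\mathbf e_2)^2\le\epsilon^2/2$. Since $h^2+\tilde h^2$ satisfies the parallelogram law,

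$$h(\mathbf e_1+\mathbf e_2)^2+h(\mathbf e_1-\mathbf e_2)^2-4\ge\epsilon^2.$$

Hence $\Delta(U)\ge\epsilon^2/2$. Q.E.D.

## Appendix D: Proofs of results in Sections 5 and 6

*Proof of Theorem 6:* Suppose the reformulation is exact, so that (4) holds by Proposition 1(a). For $0<\eta<\kappa/2$ and $M\ge1$, define

$$\varphi(u)=\min\big(u^{\kappa+\eta},\,M^{2\eta}u^{\kappa-\eta}\big),\qquad J=\int_{(u_0,\infty)}\varphi\,d(-T).$$

By the definition of $\kappa$, $J$ is finite and tends to infinity with $M$. Choose $M$ so that $J\ge1/\eta$. For $h(\mathbf y)=1$,

$$0\le\mathbb E\varphi\big((\mathbf y^\top\boldsymbol\delta^r)_+\big)-J\le\max(1,u_0)^{2\kappa}.\tag{15}$$

For $a\ge0$ and $u>0$, the ratio $\varphi(au)/\varphi(u)$ lies between $a^{\kappa-\eta}$ and $a^{\kappa+\eta}$. It therefore tends to $a^\kappa$ as $\eta\downarrow0$, uniformly in $u$ and $M$ and for $a$ in bounded sets.

Define a measure on the unit sphere by

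$$\nu_\eta(E)=J^{-1}\,\mathbb E\big[\varphi(\|\boldsymbol\delta^r\|_2);\ \boldsymbol\delta^r\ne0,\ \boldsymbol\delta^r/\|\boldsymbol\delta^r\|_2\in E\big].$$

The norm $\|\boldsymbol\delta^r\|_2$ is at most a constant times the maximum of $(\mathbf y^\top\boldsymbol\delta^r)_+$ over the $2n$ vectors $\mathbf y=\pm\mathbf e_i/h(\pm\mathbf e_i)$. By (15) and the ratio bound, the total masses of the $\nu_\eta$ are bounded. The same two estimates then give

$$\int(\mathbf y^\top\boldsymbol\theta)_+^\kappa\,d\nu_\eta(\boldsymbol\theta)\to1\qquad\text{whenever }h(\mathbf y)=1.$$

Any weak limit point of the $\nu_\eta$ satisfies (7).

Conversely, assume (7), and let $|\nu|$ be the total mass of $\nu$. Draw a direction from $\nu/|\nu|$, and multiply it by an independent magnitude with tail $u^{-\kappa}$, $u\ge1$. Whenever $uh(\mathbf y)\ge\|\mathbf y\|_2$,

$$\mathbb P[\mathbf y^\top\boldsymbol\delta^r>uh(\mathbf y)]=u^{-\kappa}/|\nu|.$$

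Proposition 1(b) gives an exact reformulation of tail index $\kappa$. Q.E.D.

*Proof of Theorem 7:* Proposition 1(a) gives (4) on the relevant cones, with $T$ positive and rapidly decreasing.

In case (a), Lemma 2(a) applies to every segment in $\mathcal D$. As in the proof of Theorem 1(a), $\sigma_1$ is linear and $\sigma_2$ is a quadratic form on $\mathcal D$. Solving for $h(\mathbf y)$ and $h(-\mathbf y)$ gives (12) on $\mathcal D\cup(-\mathcal D)$.

In case (b), take a segment in $-\mathcal D$. The lower bounds on $\mathbf y^\top\boldsymbol\delta^r$ at its endpoints give a uniform lower bound along it. By Lemma 2(b), $h$ is affine on every such segment, and hence on $-\mathcal D$. Positive homogeneity makes it linear. Q.E.D.
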